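# Inapproximability of average-case policies in bounded-parameter Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *bounded-parameter Markov decision process* (BMDP) is a family of MDPs described by intervals on the transition probabilities. Givan, Leach and Dean showed that, for a fixed discount factor, policies that are optimal in the best case or the worst case can be computed in polynomial time. They left open how to compute a policy that is optimal *on average* over the family. We show that, unless P = NP, their result does not extend to this criterion, even approximately.

Scale values to $[0,1]$. For every $\varepsilon>0$ there is a fixed discount factor at which the following cases are NP-hard to distinguish: some stationary policy has average value at least $1-\varepsilon$, or every stationary policy has average value at most $\varepsilon$. The second case can be extended to randomized controllers with any fixed number of memory states.

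We also determine, up to an absolute constant and assuming P ≠ NP, the smallest additive error with which the best stationary policy can be approximated in polynomial time. For discount factor $\gamma\ge1/2$, intervals of width at most $\delta$, and at most $k\ge2$ uncertain probabilities per state and action, it is $\Theta(\min\{1,\delta H,k\delta^2H^2\})$, where $H=\gamma/(1-\gamma)$. Solving the single MDP at the centroid of the family attains this error.

*Keywords:* Planning under uncertainty; Markov decision processes; Interval probabilities; Hardness of approximation

## 1. Introduction

Givan, Leach and Dean [11] introduced BMDPs to describe decision problems whose transition probabilities are known only to lie in intervals. They ranked policies optimistically or pessimistically, and proved two facts about each ranking. One policy is optimal at all states simultaneously (their Theorem 8), and its value can be computed in polynomial time when the discount factor is fixed (their Theorem 14).

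Their Section 6 ends with a third criterion: draw an MDP uniformly from the family, and rank policies by expected value. They observe that their methods do not seem to apply, and propose the problem for future research.

This criterion might appear easy. The transition distributions of different states are independent, and each is uniform on a simple convex set. If no state can be visited twice, replacing each probability by its mean reduces the problem to an exact MDP. The only difficulty is that a state visited twice uses the same unknown probabilities both times.

In this paper we show that this difficulty is enough to make both facts fail by the largest possible margin.

- For a suitable fixed discount factor, it is NP-hard to find a policy of average value above $\varepsilon$, even when one of value $1-\varepsilon$ exists (Theorem 2). This needs only two uncertain probabilities per state and action. The intervals may be arbitrarily narrow, provided their width times the horizon is large.
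- There are BMDPs in which every policy falls short of some other policy by almost the whole range of values at some state (Corollary 1).
- For every interval width and every discount factor of at least $1/2$, no polynomial-time algorithm for selecting a stationary policy improves on the error bound of the mean MDP by more than an absolute constant factor, unless P = NP (Theorems 3 and 4).

The paper is organized as follows. Section 2 fixes notation and states the two outside results we use. Section 3 defines *selectors*, which are BMDPs whose entry states call for incompatible policies, and shows that they imply hardness. Section 4 builds a selector with the largest possible gap. Section 5 analyzes the mean MDP and gives a second selector that matches its error. We then discuss the consequences for policy selection and review related work. Proofs of the lemmas are in Appendix A.

## 2. Bounded-parameter MDPs and average values

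A BMDP $M_\updownarrow$ has finite sets $Q$ of states and $A$ of actions, and a rational interval for each transition probability $F_{pq}(\alpha)$. As in [11], rewards are exact and depend only on the state. We assume $R(q)\in[0,1]$.

We call the distribution $F_{p\,\cdot}(\alpha)$ a *row*. Each row ranges over a nonempty polytope, and the family $M_\updownarrow$ is the product of these polytopes. The *uniform prior* is normalized Lebesgue measure on this product, taken within its affine hull. Under it the rows are independent.

A *policy* is a map from states to actions. An *$m$-controller* has $m$ memory states, one of them initial. At each step it draws an action and a new memory state from a distribution determined by the current state and memory. Thus 1-controllers are the randomized stationary policies. A *strategy* is an arbitrary randomized rule depending on the history.

**Definition 1.** The *average value* of a strategy $\pi$ at a state $q$ is

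$$W_\pi(q)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(q_t).$$

Here an MDP is drawn once from the uniform prior, and $\pi$ is run in it from $q_0=q$. The factor $1-\gamma$ places all values in $[0,1]$.

**Definition 2.** Let $\gamma\in[1/2,1)$ and $\delta\in(0,1]$ be rational, and let $k\ge2$ be an integer. The class $\mathcal B(\gamma,\delta,k)$ consists of the BMDPs with discount factor $\gamma$ in which every interval has width at most $\delta$ and every row has at most $k$ intervals of positive width. We write

$$H=\frac{\gamma}{1-\gamma},\qquad \Phi=\min\{1,\ \delta H,\ k\delta^2H^2\}.$$

An instance of the average-case problem is a member of this class together with a start state. The parameters $\gamma,\delta,k$ are constants in all complexity statements.

Our constructions have two absorbing states, *goal* and *fail*. The reward is 1 at goal and 0 elsewhere. A run that reaches goal at time $\tau$ is therefore worth $\gamma^\tau$.

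We also let the available actions vary with the state. To recover the format of [11], send every unavailable action to fail. Replacing such an action by an available one never lowers a controller's value, so we may ignore controllers that use them.

We use two published results. For the first, a *label cover instance* is a bipartite multigraph with a map $\phi_e:[L]\to[L]$ on each edge. A labeling of the vertices satisfies the edge $e=(u,v)$ if $\phi_e$ sends the label of the left vertex $u$ to the label of the right vertex $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Fact 1** (PCP theorem and parallel repetition [1,19])**.** *There is a constant $c>0$ with the following property. For every $t$, a 3SAT formula of size $n$ can be mapped in time $n^{O(t)}$ to a label cover instance with $L=2^{O(t)}$. Its value is 1 if the formula is satisfiable, and at most $2^{-ct}$ otherwise.*

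**Fact 2** (Efron [10])**.** *If $X_1,\dots,X_n$ are independent and have log-concave densities, then $\mathbb E[X_1\mid \sum_iX_i=s]$ is nondecreasing in $s$.*

## 3. Selectors

The existence proof in [11] combines two policies state by state, using at each state the one that does better there. We now define BMDPs in which no such combination can succeed.

Consider a BMDP with *entry states* $e_1,\dots,e_L$ and a nonempty set of *decision states*. The actions at each decision state are the labels $1,\dots,L$. Every other state has one action.

A controller *favors* label $j$ at a decision state if, in some memory state, it chooses $j$ there with probability greater than $1/2$. Let $f_j$ be the fraction of decision states at which it favors $j$. Each memory state accounts for at most one label at each decision state, so every $m$-controller satisfies

$$\sum_j f_j\le m. \tag{1}$$

**Definition 3.** Such a BMDP is an *$(a,b)$-selector* if, for every label $j$:

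(a) the policy that always chooses $j$ has average value at least $a$ at $e_j$;

(b) every controller, from any initial memory state, has average value at most $b+f_j$ at $e_j$.

**Lemma 1.** *Suppose $\mathcal B(\gamma,\delta,k)$ contains an $(a,b)$-selector with $L$ labels for every $L$. Fix $m\ge1$ and a rational $\xi$ with $0<\xi<\gamma^2(a-b)$. It is NP-hard to distinguish the following instances in $\mathcal B(\gamma,\delta,k)$:*

*(yes) some policy has average value at least $\gamma^2a$;*

*(no) every $m$-controller has average value at most $\gamma^2b+\xi$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds an $m$-controller of value above $\gamma^2b+\xi$ on every yes instance.*

**Proof.** See Appendix A. □

## 4. A selector with the largest possible gap

The construction consists of $L$ randomly oriented binary trees that share their leaves. Each leaf has a small chance of being fatal, and this is essentially settled when the MDP is drawn. A run that stays with its initial label keeps returning to one leaf, so it takes the risk once. A run that uses other labels is driven to many different leaves, and takes the risk many times.

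### 4.1. Switches

The uniform prior has no discrete random choices, so we first build a device that imitates one.

**Definition 4.** A *switch* of length $r$ has a base state and two chains of $r$ states, numbered 0 and 1. The base state moves to the first state of each chain with probability $1/2$. Each chain state has three transitions:

- to itself, with probability exactly $1-\delta$;
- forward, with probability in $[0,\delta]$;
- back to the base state, with probability in $[0,\delta]$.

Moving forward from the end of chain $i$ leaves the switch by *exit $i$*. A *passage* is the part of a run from entering the switch at its base state until leaving it.

Under the prior, each forward probability is $\delta U$, where the variables $U$ are independent and uniform on $[0,1]$. Let $c_i$ be the product of these variables along chain $i$. Given the MDP, a passage uses exit $i$ with probability $c_i/(c_0+c_1)$.

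The *setting* of the switch is the index of the larger product. A passage that uses the other exit is an *error*. The prior probability that a passage is an error is

$$\rho_r=\mathbb E\,\frac{1}{1+e^{|\ln c_0-\ln c_1|}}.$$

The difference $\ln c_0-\ln c_1$ is a sum of $r$ independent, identically distributed terms of mean 0 and variance 2. By the central limit theorem, $\rho_r\to0$. A long switch therefore behaves like a fair coin that is tossed once and repeats its answer afterwards.

### 4.2. The tree selector

**Definition 5.** Fix positive integers $d,\nu,r$ and a rational $\eta\in(0,1)$. Take a complete binary tree whose leaves have height 0 and whose root has height $d$. The *tree selector* has the following parts, for each label $j$, internal node $y$ and leaf $x$. All switches have length $r$.

- A switch $\mathrm{down}(j,y)$, whose exits correspond to the two children of $y$. The exit for child $y'$ leads to $\mathrm{down}(j,y')$, or to $\mathrm{mine}(y')$ if $y'$ is a leaf.
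- A series of $\nu$ switches, called $\mathrm{mine}(x)$. Exit 0 of each leads to the state $z_x$. Exit 1 leads to the next switch, or to fail from the last one.
- A decision state $z_x$, where action $j$ leads to $\mathrm{up}(j,\mathrm{parent}(x))$.
- A state $\mathrm{up}(j,y)$. With probability $1/2$ it moves to $\mathrm{down}(j,y)$. Otherwise it moves to $\mathrm{up}(j,\mathrm{parent}(y))$, or to $\mathrm{top}(j)$ if $y$ is the root.
- A state $\mathrm{top}(j)$, which moves to goal with probability $\eta$ and to $\mathrm{down}(j,\mathrm{root})$ otherwise.

The entry state $e_j$ is the base state of $\mathrm{down}(j,\mathrm{root})$.

Each label has its own up states and down switches, while mines and decision states are common to all labels. The tree selector belongs to $\mathcal B(\gamma,\delta,2)$. A mine entered for the first time leads to fail with probability $\kappa=2^{-\nu}$.

The next lemma contains the main argument. It concerns runs without errors.

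**Lemma 2.** *Start the tree selector at $e_j$.*

*(a) Under the policy that always chooses $j$, the probability of reaching fail without an error is at most $\kappa$.*

*(b) Under any controller, the probability of reaching goal without an error is at most*

$$f_j+(1-\kappa/4)^d+2^{d+1}\eta .$$

**Proof.** See Appendix A. □

It remains to account for errors and discounting. Let $N$ be the total number of passages in a run, and let $\tau$ be the time at which the run reaches goal or fail.

**Lemma 3.** *For every controller, entry state and positive integer $T$:*

*(a) $\tau$ is finite almost surely, and $\mathbb EN\le(d+\nu)2^d/\eta$;*

*(b) the probability of an error among the first $T$ passages is at most $T^2\rho_r$;*

*(c) $\mathbb E[\tau\,\mathbf 1_{N\le T}]\le C/\delta$, where $C=(d+2)2^d/\eta+T^2(r+1)4^r$.*

**Proof.** See Appendix A. □

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a $K$ such that, whenever $\delta H\ge K$, the class $\mathcal B(\gamma,\delta,2)$ contains a $(1-\varepsilon,\varepsilon)$-selector with $L$ labels for every $L$. It can be built in time polynomial in $L$.*

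**Proof.** Take a positive rational $\zeta\le\varepsilon/4$. Choose $\nu,d,\eta,T,r$, in that order, so that each of

$$\kappa,\qquad (1-\kappa/4)^d,\qquad 2^{d+1}\eta,\qquad \frac{(d+\nu)2^d}{\eta T},\qquad T^2\rho_r$$

is at most $\zeta$. Set $K=C/\zeta$. None of these choices depends on $L$, $\delta$ or $\gamma$, and the selector has $O(L)$ states.

Call a run *regular* if it has at most $T$ passages and no error. By Lemma 3(a,b) and Markov's inequality, a run is regular with probability at least $1-2\zeta$.

The average value of a controller is at most its probability of reaching goal. By Lemma 2(b), this is at most $f_j+4\zeta$, which gives condition (b) of Definition 3.

Under the policy that always chooses $j$, Lemma 2(a) shows that the run is regular and reaches goal with probability at least $1-3\zeta$. We have $\gamma^\tau\ge1-(1-\gamma)\tau\ge1-\tau/H$. By Lemma 3(c), the average value is at least $1-3\zeta-C/(\delta H)\ge1-4\zeta$, which gives condition (a). □

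**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is a BMDP with the following property. For every policy $\pi$, even a randomized one, there are a state $q$ and a policy $\pi'$ such that $W_\pi(q)\le\varepsilon$ and $W_{\pi'}(q)\ge1-\varepsilon$.*

**Proof.** Apply Theorem 1 with $\varepsilon/2$ and $L\ge2/\varepsilon$. By (1), some label has $f_j\le\varepsilon/2$. Take $q=e_j$. □

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $K$ such that the following holds whenever $\delta H\ge K$. Consider the problem of distinguishing instances in $\mathcal B(\gamma,\delta,2)$ where some policy has average value at least $1-\varepsilon$ from those where every $m$-controller has average value at most $\varepsilon$.*

*(a) For every fixed $m$, this problem is NP-hard. So is finding an $m$-controller of value above $\varepsilon$ on instances of the first kind.*

*(b) For every fixed $\beta\in(0,1)$ and $m=\lfloor 2^{(\log|Q|)^{1-\beta}}\rfloor$, the problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

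**Proof.** Decreasing $\varepsilon$ if necessary, assume it is rational. Apply Theorem 1 with $\varepsilon/2$, and increase $K$ to at least $4/\varepsilon$. Then $\gamma^2(1-\varepsilon/2)\ge1-\varepsilon/2-2/H\ge1-\varepsilon$. Part (a) is Lemma 1 with $\xi=\varepsilon/2$.

For (b), use the same reduction with $t=\lceil(\log n)^{1/\beta}\rceil$ in Fact 1. It runs in quasi-polynomial time, and $\log|Q|=O(t\log n)$. Hence $\log m=o(t)$, so $m2^{-ct}\le\varepsilon/2$ for large $n$. Inequality (A.1), from the proof of Lemma 1, then bounds every $m$-controller by $\varepsilon$ when the formula is unsatisfiable. □

The constant $K$ depends only on $\varepsilon$. One discount factor therefore serves for all memory sizes.

## 5. The accuracy attainable in polynomial time

Theorem 2 needs $\delta H$ to be large. We now show that this condition is necessary, and determine what happens without it.

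### 5.1. The centroid policy

**Definition 6.** The *centroid MDP* of a BMDP is the exact MDP whose rows are the prior means of the rows. We write $\bar V$ for its optimal value function, scaled to $[0,1]$. A *centroid policy* $\bar\pi$ is a policy that is optimal for it at every state.

For fixed $k$, each mean is the centroid of a polytope of bounded dimension and can be computed exactly by triangulation. Linear programming then gives $\bar\pi$ in polynomial time.

The analysis rests on a bound for how far one observed transition can move the posterior mean of a row.

**Lemma 4.** *Let $P$ be a random probability vector on the polytope $\{l_y\le p_y\le u_y,\ \sum_yp_y=1\}$, with density proportional to $\prod_yp_y^{n_y}$ for nonnegative integers $n_y$. Suppose all intervals have width at most $\delta$, and at most $k$ have positive width. Let $Y$ be drawn from $P$, let $v$ be a vector with entries in $[0,1]$, and put $\Delta=\mathbb E[P\cdot v\mid Y]-\mathbb E[P\cdot v]$. Then:*

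*(a) $\mathbb E|\Delta|\le k\delta^2/4$;*

*(b) $\mathbb E\Delta^2\le4\delta^2\,\mathrm{Var}(v_Y)$;*

*(c) $|\Delta|\le(u_Y-l_Y)^2/(u_Y+l_Y)$.*

**Proof.** See Appendix A. □

**Theorem 3.** *For every BMDP in $\mathcal B(\gamma,\delta,k)$, every strategy $\pi$ and every state $q$,*

$$W_\pi(q)-W_{\bar\pi}(q)\le\min\{1,\ 6\delta H,\ k\delta^2H^2/2\}\le6\Phi .$$

**Proof.** Run an arbitrary strategy $\pi$ from $q$. Let $\mathcal F_t$ be the history through the choice of the action at time $t$, and let $\omega_t$ be the row used at that time. For each row $\omega$, write $P_\omega$ for its random distribution and $\bar P_\omega$ for its prior mean. Define

$$X_t(\omega)=\mathbb E[(P_\omega-\bar P_\omega)\cdot\bar V\mid\mathcal F_t].$$

Given $\mathcal F_t$, the rows are independent and have densities of the form in Lemma 4. Thus $X_t$ is a vector martingale with $X_0=0$. At step $t$ only its coordinate $\omega_t$ changes, by an amount $\Delta_t$ to which Lemma 4 applies conditionally. Put $x_t=X_t(\omega_t)$ and

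$$D=\sum_t\gamma^{t+1}\,\mathbb E|x_t|,\qquad S=\sum_t\gamma^{t+1}\,\mathbb E\,\mathrm{Var}(\bar V(q_{t+1})\mid\mathcal F_t).$$

Both sums are finite. The Bellman equation of the centroid MDP gives

$$(1-\gamma)R(q_t)+\gamma\,\mathbb E[\bar V(q_{t+1})\mid\mathcal F_t]-\bar V(q_t)\le\gamma x_t,$$

with equality when $\pi=\bar\pi$. Multiply by $\gamma^t$, take expectations and sum. We obtain $W_\pi(q)\le\bar V(q)+D$ in general, and $W_\pi(q)\ge\bar V(q)-D$ when $\pi=\bar\pi$. The theorem therefore follows if, for every strategy, $D\le k\delta^2H^2/4$, and also $D\le3\delta H$ when $\delta H\le1/6$.

For the first bound, $|x_t|\le\sum_{i<t}|\Delta_i|$. Lemma 4(a) gives

$$D\le\frac{k\delta^2}{4}\sum_tt\gamma^{t+1}=\frac{k\delta^2H^2}{4}.$$

For the second, orthogonality of martingale increments gives $\mathbb Ex_t^2\le\mathbb E\|X_t\|_2^2=\sum_{i<t}\mathbb E\Delta_i^2$. By the Cauchy–Schwarz inequality and Lemma 4(b),

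$$D^2\le H\sum_t\gamma^{t+1}\sum_{i<t}\mathbb E\Delta_i^2=H^2\sum_i\gamma^{i+1}\,\mathbb E\Delta_i^2\le4\delta^2H^2S. \tag{2}$$

To bound $S$, let $G=1-\bar V$. The Bellman equation gives $G(q_t)\le(1-\gamma)+\gamma\bar P_{\omega_t}\cdot G$. By convexity, $G(q_t)^2\le(1-\gamma)+\gamma(\bar P_{\omega_t}\cdot G)^2$. The numbers $\bar P_{\omega_t}\cdot G$ and $\mathbb E[G(q_{t+1})\mid\mathcal F_t]$ lie in $[0,1]$ and differ by $|x_t|$, so their squares differ by at most $2|x_t|$. Hence

$$\gamma\,\mathrm{Var}(\bar V(q_{t+1})\mid\mathcal F_t)\le(1-\gamma)+\gamma\,\mathbb E[G(q_{t+1})^2\mid\mathcal F_t]-G(q_t)^2+2\gamma|x_t|.$$

Taking expectations and summing with weights $\gamma^t$ gives $S\le1+2D$.

With $s=\delta H\le1/6$, inequality (2) becomes $D^2\le4s^2+8s^2D$. If $D>3s$, the right side is less than $(4/9+8s/3)D^2\le8D^2/9$, a contradiction. □

### 5.2. A matching lower bound

The second selector uses coins of unknown bias. After a coin shows heads, it is slightly more likely than an unused coin to show heads again. To benefit from this, a controller must know which coin it came from.

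**Definition 7.** Let $w=\min\{1,\delta H\}$ and $\ell=\min\{\lfloor k/2\rfloor,\lfloor1/w\rfloor\}$. The *coin selector* has entry states $e_1,\dots,e_L$, called *coins*, together with $\ell$ head states, $\ell$ tail states and one decision state $z$.

- Each coin stays in place with probability exactly $1-1/H$. It moves to each head state and each tail state with a probability in
$$\left[\frac1H\Big(\frac1{2\ell}-\frac w2\Big),\ \frac1H\Big(\frac1{2\ell}+\frac w2\Big)\right].$$
- Each tail state moves to fail.
- Each head state moves to $z$ with probability $1/600$, and to goal otherwise.
- At $z$, action $j$ leads to $e_j$.

Since $H\ge1$, $w\le1/\ell$, $w/H\le\delta$ and $2\ell\le k$, this is a member of $\mathcal B(\gamma,\delta,k)$.

**Lemma 5.** *The coin selector is an $(a,b)$-selector, where $a$ and $b$ do not depend on $L$ and $\gamma^2(a-b)\ge1.4\cdot10^{-8}\,\Phi$.*

**Proof.** See Appendix A. □

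**Theorem 4.** *Fix any class $\mathcal B(\gamma,\delta,k)$ and any $m\ge1$. Unless P = NP, no polynomial-time algorithm always returns an $m$-controller whose average value is at least that of the best policy minus $10^{-8}\Phi$.*

**Proof.** Apply Lemmas 1 and 5 with $\xi=10^{-9}\Phi$. On a yes instance, such an algorithm would return a controller of value at least $\gamma^2a-10^{-8}\Phi>\gamma^2b+\xi$. □

Let $\varepsilon^*(\gamma,\delta,k)$ be the infimum of the errors $\varepsilon$ for which some polynomial-time algorithm returns a policy within $\varepsilon$ of the best policy on every instance in $\mathcal B(\gamma,\delta,k)$. Theorems 2, 3 and 4 combine as follows.

**Corollary 2.** *If P ≠ NP, then*

$$10^{-8}\,\Phi\le\varepsilon^*(\gamma,\delta,k)\le6\,\Phi .$$

*Moreover, $\varepsilon^*\to0$ as $\delta H\to0$ and $\varepsilon^*\to1$ as $\delta H\to\infty$, uniformly in the remaining parameters.*

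## 6. Policy selection

When the intervals are much narrower than $1-\gamma$, the centroid policy is nearly optimal on average, even among strategies that learn. When they are much wider, no efficient method of selecting a stationary policy has a useful general guarantee, unless P = NP.

The optimistic and pessimistic policies cannot replace the centroid policy in the first regime. Take $\gamma=1/2$, and let one action lead to $2\ell$ absorbing states, each with a probability in $[0,1/\ell]$. Give half of these states reward 1, and give all other states reward 0. The action has value interval $[0,1/2]$ and average value $1/4$. Against an exact alternative of value $1/8$, the pessimist loses $1/8$ on average. Against one of value $3/8$, the optimist does. These losses persist as the width $1/\ell$ tends to zero.

Theorem 2 also covers policies that depend on the state and the time. Such a policy is within $\gamma^t$ of a controller that counts to $t$, and $t$ can be taken constant.

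The memory bound in Theorem 2(b), however, cannot be raised to an arbitrary polynomial. For fixed $\gamma$, $k$ and $\varepsilon$, only histories of bounded length matter, and there are polynomially many of them. Their probabilities are obtained by integrating monomials of bounded degree over polytopes of bounded dimension. Backward induction then gives an $\varepsilon$-optimal controller of polynomial size. What is hard is finding a compact controller, even when a nearly perfect one without memory exists.

## 7. Related work and conclusions

The pessimistic criterion of [11] belongs to the theory of robust MDPs [12,17]. For a fixed discount factor, strongly polynomial algorithms are now known for $L_\infty$ and interval uncertainty [2,23]. For the average case, Scheftelowitsch et al. [20] optimize the value in the mean MDP of a BMDP, and point out that this differs from the mean value. Theorem 3 bounds the cost of that substitution under the uniform prior.

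The closest hardness results concern the weighted average over a finite list of MDPs, which is NP-hard to optimize [7,22]. Such a list can correlate the parameters of different states, whereas the uniform prior on a BMDP cannot. Le Tallec [14] studies the complexity of several formulations with random parameters, and the Canadian traveller problem [18] is hard for adaptive strategies under independent discrete randomness. The idea of letting a memoryless policy encode an assignment is familiar from partially observable problems [15]. We know of no earlier hardness result for stationary policies under the uniform prior on a BMDP.

Benyamine et al. [4,5] consider criteria for an MDP drawn once from a prior. Under regularity assumptions, they show that only pure optimism and pure pessimism always admit Bellman equations or uniformly optimal stationary policies. These results are structural and give no complexity bounds. The example in [5] compares stationary policies with a strategy that learns. Corollary 1 shows that, for the average criterion, the failure occurs among stationary policies alone and can span almost the whole range of values. Dimitrakakis [9] computes memoryless policies for a prior, with a guarantee that assumes the posterior stays close to the prior. Theorem 2 shows that some assumption is necessary.

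Several of our tools have precedents. Second-order expansions around a mean model appear in [8,16], and Kolter and Ng [13] exploit the slow movement of concentrated Dirichlet posteriors. The bound on $S$ in Theorem 3 adapts the total-variance argument used in [3]. The switch relies on fluctuations of a product of independent probabilities, the mechanism behind Sinai's localization of random walks in a random environment [21].

In summary, the polynomial-time result of [11] does not extend to the average case unless P = NP, and the accuracy that remains attainable is $\Theta(\Phi)$. The two constants in Corollary 2 are far apart, and our $K$ grows very quickly as $\varepsilon$ decreases. We leave open the sharp constants and the rate at which $\varepsilon^*$ approaches 1.

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 1

Apply Fact 1 with a constant $t$ for which $m2^{-ct}\le\xi$. From the resulting instance, build a BMDP with a start state, one state for each left vertex, and a separate copy of the selector for each right vertex.

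The start state moves to a left vertex $u$ with probability proportional to its degree. At $u$, action $i\in[L]$ picks a uniformly random edge $e=(u,v)$ and moves to entry number $\phi_e(i)$ of the selector for $v$. These rows are exact, and the new states have reward 0. The edge used by a run is uniformly distributed.

Suppose a labeling satisfies every edge. Choose the label of $u$ at each left vertex $u$, and the label of $v$ throughout the selector for $v$. By Definition 3(a), this policy has average value at least $\gamma^2a$.

Now take any $m$-controller, and let $W$ be its average value. Let $f_{v,j}$ be its fractions in the selector for $v$. Define its *score* to be the expectation of $f_{v,\phi_e(i)}$ over the edge $e=(u,v)$ and the action $i$ taken at $u$. The first two steps are independent of the parameters of the selectors. Definition 3(b) therefore gives $W\le\gamma^2(b+\text{score})$.

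Given $u$, the action $i$ is independent of the edge. Label each left vertex at random according to the distribution of its action. Independently, give each right vertex $v$ the label $j$ with probability at least $f_{v,j}/m$, which is possible by (1). The expected fraction of satisfied edges is at least $\text{score}/m$. Writing $\mathrm{val}$ for the value of the label cover instance, we have

$$W\le\gamma^2b+\text{score},\qquad \text{score}\le m\cdot\mathrm{val}. \tag{A.1}$$

For an unsatisfiable formula, every score is at most $\xi$. This proves the first assertion.

For the second, the score of a given controller is computable in polynomial time. By (A.1), a controller of value above $\gamma^2b+\xi$ has score above $\xi$. We could therefore decide satisfiability by running the supposed algorithm for its time bound and testing the score of its output. □

### A.2. Proof of Lemma 2

Here and in the next proof we generate runs as follows. For each switch, draw its parameters, and then draw an infinite list of passages that are independent given those parameters. The run uses the next passage on the list whenever it enters the switch.

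These data are independent and identically distributed across switches. We reveal the data of a switch when it is first entered. Until then the switch is *fresh*, and its data are independent of everything revealed, including whether an error has occurred. By symmetry, the first passage through a fresh switch uses each exit with probability $1/2$.

The run from $e_j$ first descends through $d$ fresh switches, so it arrives at the mine of a uniformly random leaf $x$. Let $y_h$ be the ancestor of $x$ at height $h$, with $y_0=x$. As long as there has been no error, every switch repeats its first exit. In particular:

($*$) *In a run without errors, every descent from a switch $\mathrm{down}(j,y_h)$ ends at $\mathrm{mine}(x)$.*

(a) If the policy always chooses $j$, then by ($*$) a run without errors visits no leaf other than $x$. The mine of $x$ gives the same result on every visit. Such a run can therefore fail only at its first visit to that mine, which happens with probability at most $\kappa$.

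(b) The controller favors $j$ at $z_x$ with probability $f_j$. Condition on a leaf $x$ at which it does not.

Call every label other than $j$ *foreign*, and assign height $d+1$ to the top states. For $1\le h\le d+1$, let $E_h$ be the event that the run reaches a foreign up or top state of height $h$ before any error. Climbing passes through the heights in order, so $E_{h+1}\subseteq E_h$. We claim that

$$\Pr(E_{h+1})\le(1-\kappa/4)\Pr(E_h)\qquad(1\le h\le d). \tag{A.2}$$

Consider the moment at which $E_h$ occurs. Every leaf visited so far lies in the subtree rooted at $y_{h-1}$. This follows by induction over the visits. A climb from that subtree which turns down at a height below $h$ ends in the same subtree. Any earlier climb that reached height $h$ used label $j$. It turned down at an ancestor of $x$, so by ($*$) it returned to $x$.

It follows that the current state is $\mathrm{up}(i,y_h)$ for some foreign label $i$. The switch $\mathrm{down}(i,y_h)$ is fresh, since no earlier foreign climb reached height $h$. So are all mines below the other child of $y_h$.

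With probability $1/2$ the run now enters $\mathrm{down}(i,y_h)$. With conditional probability $1/2$ it exits towards the other child. It then almost surely reaches a fresh mine, where it fails with probability $\kappa$. In this case $E_{h+1}$ does not occur. This proves (A.2), and hence $\Pr(E_{d+1})\le(1-\kappa/4)^d$.

A run that reaches goal without an error and without $E_{d+1}$ must do so from $\mathrm{top}(j)$. Call a visit to $\mathrm{top}(j)$ *early* if no error and no foreign top state precedes it.

After an early visit, another is possible only if the run descends without an error, in which case it returns to $z_x$. Whatever its memory state, the controller then chooses a foreign label with probability at least $1/2$. With probability $2^{-d}$ the run then climbs directly to that label's top state, and there are no more early visits. The expected number of early visits is therefore at most $2^{d+1}$.

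Each early visit leads directly to goal with probability $\eta$, so together they contribute at most $2^{d+1}\eta$. Adding the three contributions proves (b). □

### A.3. Proof of Lemma 3

(a) Divide the run into rounds, each consisting of a descent, a mine, and (unless the run fails) a climb. A round has at most $d+\nu$ passages and at most $d+2$ other steps. Each passage is almost surely finite.

Whichever label is chosen, a climb ends at goal with probability $2^{-d}\eta$. The expected number of rounds is thus at most $2^d/\eta$, which proves (a).

(b) The first $T$ passages of the run lie among the first $T$ entries on the lists of the first $T$ switches entered. Each list has its prior distribution when it is revealed. A union bound over these at most $T^2$ entries gives $T^2\rho_r$.

(c) A passage consists of independent attempts, each starting at the base state. Given the parameters, an attempt takes at most $1+r/\delta$ steps in expectation. It leaves the switch with probability $(c_0+c_1)/2\ge\sqrt{c_0c_1}$. By Wald's identity and $\mathbb EU^{-1/2}=2$, the prior expected length of a passage is at most

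$$(1+r/\delta)\,\mathbb E(c_0c_1)^{-1/2}\le(r+1)4^r/\delta.$$

When $N\le T$, the time spent in switches is at most the total length of the entries considered in (b). The expected time spent elsewhere is at most $(d+2)2^d/\eta$. The sum is at most $C/\delta$. □

### A.4. Proof of Lemma 4

If the polytope is a point, then $\Delta=0$. Otherwise, let $\mu=\mathbb EP$ and let $\Sigma$ be the covariance matrix of $P$.

The coordinates with intervals of positive width are distributed as independent variables conditioned on their sum. Their densities, proportional to $p^{n_y}$ on $[l_y,u_y]$, are log-concave. Fixing $P_y$ fixes the sum of the other coordinates. By Fact 2, $\mathbb E[P_z\mid P_y]$ is therefore nonincreasing in $P_y$ for $z\ne y$, and so $\Sigma_{yz}\le0$.

The rows of $\Sigma$ sum to zero because $\sum_yP_y=1$. Hence

$$\sum_{z\ne y}|\Sigma_{yz}|=\Sigma_{yy},\qquad(\Sigma v)_y=\sum_{z\ne y}|\Sigma_{yz}|(v_y-v_z). \tag{A.3}$$

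In particular, $|(\Sigma v)_y|\le\Sigma_{yy}$. Expanding $\mathbb E[(P_y-l_y)(u_y-P_y)]\ge0$ gives the Bhatia–Davis inequality [6]:

$$\Sigma_{yy}\le(\mu_y-l_y)(u_y-\mu_y)\le\min\{\delta^2/4,\ \delta\mu_y\}. \tag{A.4}$$

The outcome $Y=y$ has probability $\mu_y$, and we may omit outcomes of probability zero. By Bayes' rule, $\Delta=(\Sigma v)_y/\mu_y$ on this outcome.

(a) We have $\mathbb E|\Delta|\le\sum_y\Sigma_{yy}\le k\delta^2/4$.

(b) By (A.3), the Cauchy–Schwarz inequality and (A.4),

$$\mathbb E\Delta^2\le\sum_y\frac{\Sigma_{yy}}{\mu_y}\sum_{z\ne y}|\Sigma_{yz}|(v_y-v_z)^2\le\delta\sum_y\sum_{z\ne y}|\Sigma_{yz}|(v_y-v_z)^2.$$

Put $\bar v=\mu\cdot v$, and use $(v_y-v_z)^2\le2(v_y-\bar v)^2+2(v_z-\bar v)^2$. The right side is at most

$$4\delta\sum_y\Sigma_{yy}(v_y-\bar v)^2\le4\delta^2\sum_y\mu_y(v_y-\bar v)^2=4\delta^2\,\mathrm{Var}(v_Y).$$

(c) On the outcome $y$, (A.4) gives

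$$|\Delta|\le u_y+l_y-\mu_y-\frac{u_yl_y}{\mu_y}\le(\sqrt{u_y}-\sqrt{l_y})^2\le\frac{(u_y-l_y)^2}{u_y+l_y}.\qquad\square$$

### A.5. Proof of Lemma 5

For one coin, let $P$ be the distribution of the next state, given that the run leaves the coin. It is uniform on the probability vectors whose $2\ell$ entries are within $w/2$ of $1/(2\ell)$. Let $p$ be its total mass on head states, so that $\mathbb Ep=1/2$. Put $\sigma^2=\mathrm{Var}(p)$ and $\Lambda=\ell w^2$.

*The variance of a coin.* We first show that

$$\sigma^2\ge\Lambda/72\ge\Phi/216. \tag{A.5}$$

Let $Z_y=(P_y-1/(2\ell))/w$. These variables are exchangeable, lie in $[-1/2,1/2]$, and sum to zero. Let $s^2$ be their common variance.

Given all coordinates except the first two, $Z_1$ is uniform on an interval of length $1-|Z_1+Z_2|$. The law of total variance and Jensen's inequality give

$$\sqrt{12}\,s\ge1-\mathbb E|Z_1+Z_2|\ge1-2s.$$

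Thus $s\ge1/6$. Distinct coordinates have covariance $-s^2/(2\ell-1)$, so

$$\sigma^2=\frac{w^2s^2\ell^2}{2\ell-1}\ge\frac{\Lambda}{72}.$$

Finally, $\ell\ge\min\{k,1/w\}/3$, so $\Lambda\ge\min\{kw^2,w\}/3=\Phi/3$. This proves (A.5).

*The value of a controller.* Stop the run independently with probability $1-\gamma$ before each transition. The average value is then the probability of reaching goal.

Call a move from a coin to a head or tail state a *toss*. A run at a coin completes a toss with probability $(\gamma/H)/(1-\gamma+\gamma/H)=1/2$. From a head state, it moves directly to goal with probability $g=599\gamma/600$. It completes another toss with probability $\theta=\gamma^2/1200$, whichever coin is chosen. Only the outcomes of tosses carry information about the parameters.

Write $\frac12\theta^{n-1}h_n$ for the probability that the run makes at least $n$ tosses and the first $n$ are heads. Then $h_1=1/2$, and the average value is

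$$\frac g2\sum_{n\ge1}\theta^{n-1}h_n. \tag{A.6}$$

Let $W_0$ be the value of (A.6) when $h_n=2^{-n}$ for all $n$.

*Condition (a).* From $e_j$, the policy that always chooses $j$ has $h_n=\mathbb Ep^n$. This is at least $2^{-n}$ for every $n$, and equals $1/4+\sigma^2$ for $n=2$. We may therefore take

$$a=W_0+g\theta\sigma^2/2.$$

*Condition (b).* If the controller favors $j$ at $z$, then $f_j=1$ and there is nothing to prove. Suppose it does not.

By symmetry among the head states, the posterior mean of $p$ for coin $j$ after its first head is $\mathbb Ep^2/\mathbb Ep=1/2+2\sigma^2$. For every other coin it is still $1/2$. Coin $j$ is chosen with probability at most $1/2$, so $h_2\le1/4+\sigma^2/2$.

By Lemma 4(c), a toss changes the posterior mean of $p$ for the tossed coin by at most $\Lambda$. After $i$ tosses, every coin has posterior mean at most $1/2+i\Lambda$. Therefore

$$h_n\le\prod_{i=0}^{n-1}\min\{1,\tfrac12+i\Lambda\}\le2^{-n}+\binom n2\Lambda.$$

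Since $\theta\le1/1200$, we have $\sum_{n\ge3}\binom n2\theta^{n-1}\le4\theta^2$. By (A.5), $4\theta^2\Lambda\le\theta\sigma^2/4$. Thus (A.6) is at most

$$b=W_0+3g\theta\sigma^2/8.$$

Finally, $\gamma\ge1/2$ gives $g\ge0.49$ and $\theta\ge1/4800$. By (A.5),

$$\gamma^2(a-b)=\frac{\gamma^2g\theta\sigma^2}{8}\ge\frac{0.49\,\Phi}{4\cdot8\cdot4800\cdot216}\ge1.4\cdot10^{-8}\,\Phi.\qquad\square$$
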